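\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\A}{\mathcal A}
\newcommand{\At}{\tilde{\mathcal A}}
\newcommand{\hL}{\widehat\Lambda}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\ve}{\varepsilon}
\newcommand{\sub}{\underline\theta}
\newcommand{\super}{\overline\theta}

\newtheorem{assumptions}{Assumptions}[subsection]
\newtheorem{theorem}[assumptions]{Theorem}
\newtheorem{lemma}[assumptions]{Lemma}
\newtheorem{corollary}[assumptions]{Corollary}
\newtheorem{proposition}[assumptions]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[assumptions]{Remark}
\newtheorem*{notation*}{Notation}
\numberwithin{equation}{subsection}

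\title{Optimal market making under partial information:\\
a short proof via linearity in the prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the two main theorems of
Campi and Zabaljauregui \cite{CZ} on a market maker whose order intensities
depend on her spreads and on a hidden finite-state Markov chain. We keep their
assumptions: in particular, utility is CARA, intensities are positive and
continuous, and inventory is bounded unless the market maker is risk-neutral and
unpenalized. The first theorem removes price and cash from the value function.
The second says that, for a compact interval of spreads, the reduced value
function is the unique bounded continuous viscosity solution of its dynamic
programming equation. One change of measure writes the value in terms of a
supremum of linear functions of the prior. This replaces the relaxed controls,
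the discrete-time decision model and the control theory of
piecewise-deterministic processes used in the original proof. For compact
spreads it also gives Lipschitz continuity. An example shows that uniqueness can
fail if unbounded solutions are admitted.
\end{abstract}

\section*{Introduction}

A market maker (MM) earns the gap between the prices at which she buys and
sells, and pays for it by carrying inventory. In the model of Avellaneda and
Stoikov \cite{AS}, she chooses two spreads around a Brownian reference price,
and these determine the rates at which orders reach her. Gu\'eant, Lehalle and
Fernandez-Tapia \cite{GLFT} added a bound on the inventory, and Cartea and
Jaimungal \cite{CJ} a running penalty.

Campi and Zabaljauregui \cite{CZ} combine these features and let the rates depend
also on a market regime that the MM cannot see. Their analysis rests on two
theorems. The first \cite[Thm.3.1.1]{CZ} expresses the value function through
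the value $\Theta$ of a problem without diffusion. The second
\cite[Thm.3.1.4]{CZ} characterizes $\Theta$, when spreads range over a compact
interval, by a Hamilton--Jacobi--Bellman (HJB) equation. Its proof draws on the
control theory of piecewise-deterministic Markov processes (PDMPs), as developed
by Davis and Farid \cite{DF} and by Colaneri, Eksi, Frey and Sz\"olgyenyi
\cite{CEFS}. That route has several stages:
\begin{itemize}
\item The strategies are enlarged to relaxed controls, to gain compactness.
\item The problem is recast as a discrete-time Markov decision model, and
continuity of the value is derived by a contraction argument with a bounding
function.
\item The viscosity property and uniqueness are obtained by adapting the
corresponding theorems for PDMPs.
\end{itemize}

In this paper we prove both theorems without any of these stages. If a strategy
is held fixed as a function of the order history, its expected utility is linear
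in the initial distribution $\pi$ of the regime. A strategy is therefore
summarized by a vector in $\R^k$, where $k$ is the number of regimes. For compact
spreads these vectors form a bounded set. Hence the value is Lipschitz in $\pi$,
and finitely many strategies suffice to be $\ve$-optimal for all $\pi$, which is
all that dynamic programming requires. Beyond elementary calculus and stochastic
integration, we use only Girsanov's theorem and the L\'evy--Watanabe
characterization. No theorem on control or viscosity solutions is quoted.

The ingredients have a long history. Convexity of the value in the prior, and the
vectors attached to strategies, go back in discrete time to {\AA}str\"om \cite{As}
and Smallwood and Sondik \cite{SS}. Ludkovski and Sezer \cite{LS} prove convexity
for stopping problems with Poisson observations. The linear filter is that of
Zakai \cite{Z}, in the point process form of \cite[Chpt.VI]{B}. It serves in
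\cite{CEFS} to derive the normalized filter, and Confortola and Fuhrman \cite{CF}
take it as the state variable under Brownian observations. The work closest to
ours in method is that of Baradel and Cormier \cite{BC}, on a controlled point
process with an unknown constant parameter. They too pass from a change of
measure to regularity in space, then to dynamic programming at deterministic
times, and then to regularity in time. Here linearity takes the place of their
likelihood estimates, and no extension to stopping times is needed. From
\cite{CZ} itself we borrow three devices: integrating the P\&L by parts, tilting
the probability exponentially, and freezing the Brownian path. Uniqueness is
proved by the classical doubling of variables \cite{CIL}.

First, we recall the model (Section \ref{s:model}) and put the filter in linear
form (Section \ref{s:filter}). Secondly, we prove the decomposition of the value
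function, for bounded or unbounded spread intervals (Theorem \ref{main1}).
Finally, for compact intervals, we prove Lipschitz continuity and the viscosity
characterization (Theorem \ref{main2}). The statement in \cite{CZ} leaves the
growth of competing solutions unspecified. We prove uniqueness among all bounded
continuous functions on the open simplex, and show that some such restriction is
necessary (Remark \ref{r:class}).

\section{Setting and main assumptions}
\label{s:model}

\subsection{Preliminaries on the probability spaces}

Fix $T>0$ and an inventory bound $N^*\in\mathbb N\cup\{+\infty\}$. Put
$I=\mathbb Z\cap[-N^*,N^*]$, and let $\chi^\pm(n)$ equal $1$ if $\mp n<N^*$ and
$0$ otherwise. We write $\sum_\pm$ for a sum over the two signs. The letter $C$
denotes a constant that may change from line to line.

Consider a filtered probability space under the usual conditions, with time
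interval $[t,T]$. Let it carry a Wiener process $W$ and counting processes
$N^-,N^+$ without common jumps and with bounded predictable intensities
$\lambda^-,\lambda^+$. All three processes vanish at $t$. We use two classical
facts.
\begin{itemize}
\item[(G)] \emph{Girsanov's theorem} (\cite[Thm.III.3.24]{JS},
\cite[Chpt.VI]{B}). If $\xi$ and $\log\kappa^\pm$ are bounded and predictable,
then
\[
\exp\Big(\int_t^T\xi_u\,dW_u-\frac12\int_t^T\xi_u^2\,du
+\sum_\pm\int_t^T\big\{\log\kappa^\pm_u\,dN^\pm_u
+(1-\kappa^\pm_u)\lambda^\pm_u\,du\big\}\Big)
\]
is the density of an equivalent probability. Under it, $W-\int_t^\cdot\xi_u\,du$
is a Wiener process and $N^\pm$ has intensity $\kappa^\pm\lambda^\pm$.
\item[(LW)] \emph{The L\'evy--Watanabe characterization} (\cite[Thm.II.6.3]{IW}).
If $\lambda^\pm\equiv1$, then $N^-,N^+$ are standard Poisson processes and
$W,N^-,N^+$ are independent.
\end{itemize}

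Let $\Omega_t$ be the space of right-continuous paths $[t,T]\to I$ with finitely
many jumps, all of size $\pm1$. Let $\QQ^{t,n}$ be the law on $\Omega_t$ of the
random walk that starts at $n$ and jumps from $m$ to $m\mp1$ at rate
$\chi^\pm(m)$. We write $\E^{t,n}$ for its expectation and $K_u$ for the number
of jumps in $(t,u]$.

\begin{lemma}
\label{l:walk}
Let $n\in I$ and $N=n+N^--N^+$, and suppose $\lambda^\pm_u=\chi^\pm(N_{u^-})$.
Then $N$ has law $\QQ^{t,n}$ and is independent of $W$. Moreover, $K_u$ is
dominated by a Poisson variable of mean $2(u-t)$.
\end{lemma}

\begin{proof}
Enlarge the space by independent standard Poisson processes $\check N^\pm$ and
set $d\bar N^\pm=dN^\pm+(1-\lambda^\pm)\,d\check N^\pm$. Then (LW) applies to
$W,\bar N^-,\bar N^+$. The relation $dN^\pm_u=\chi^\pm(N_{u^-})\,d\bar N^\pm_u$
is the usual construction of the walk from two Poisson clocks, and all three
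claims follow.
\end{proof}

\subsection{Description of the model}

Spreads take values in $D=\R\cap[\delta_*,\delta^*]$, where
$-\infty\le\delta_*<\delta^*\le+\infty$. The reference price has drift $\mu\in\R$
and volatility $\sigma\ge0$. The MM has a running penalty $\zeta\ge0$, a terminal
cost $\ell:I\to[0,\infty)$ and risk aversion $\gamma\ge0$. Her utility is
$U_\gamma(y)=(1-e^{-\gamma y})/\gamma$, with $U_0(y)=y$. For every $\gamma\ge0$,
\begin{equation}
\label{U}
U_\gamma(y+y')=U_\gamma(y)+e^{-\gamma y}U_\gamma(y').
\end{equation}
The hidden regime is a Markov chain on $\{1,\dots,k\}$ with generator
$Q_t=(q^{ij}_t)$. In regime $i$, a spread $\delta$ attracts orders at rate
$\Lambda^-_i(\delta)$ on the bid side and $\Lambda^+_i(\delta)$ on the ask side.

\begin{assumptions}
\label{asm}
\begin{enumerate}[(i)]
\item $Q$ is continuous on $[0,T]$, with nonnegative off-diagonal entries and
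zero row sums.
\item Each $\Lambda_i^\pm:D\to(0,\infty)$ is continuous. If $\delta^*=+\infty$,
then $U_\gamma(\delta)\Lambda^\pm_i(\delta)\to0$ as $\delta\to+\infty$.
\item If $N^*=+\infty$, then $\gamma=\zeta=0\equiv\ell$.
\end{enumerate}
\end{assumptions}

These hold throughout. They are the assumptions of \cite{CZ}, less the
monotonicity conditions on $\Lambda_i^\pm$ and $\ell$, which we do not need.

\begin{notation*}
Distributions $\pi$ are row vectors, $\one$ is the column of ones, and
$\Delta^\circ=\{\pi\in(0,\infty)^k:\pi\one=1\}$. Let $\Lambda^\pm(\delta)$ be the
diagonal matrix with entries $\Lambda_i^\pm(\delta)$. For $\delta\in D$ and
$a=(a^-,a^+)\in D^2$, put
\begin{gather*}
\hL^\pm(\pi,\delta)=\pi\Lambda^\pm(\delta)\one,\qquad
\Gamma^\pm(\pi,\delta)=\frac{\pi\Lambda^\pm(\delta)}{\hL^\pm(\pi,\delta)},\\
b(t,n,\pi,a)=\pi Q_t+\sum_\pm\chi^\pm(n)
\big(\hL^\pm(\pi,a^\pm)\,\pi-\pi\Lambda^\pm(a^\pm)\big).
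\end{gather*}
These are the observable order rate, the Bayesian update at an order, and the
drift of the MM's beliefs between orders.
\end{notation*}

We use the formulation in observable terms in which the theorems of
\cite[Sect.3]{CZ} are stated. Fix an initial time $t$, price $s$, cash $x$,
inventory $n\in I$ and prior $\pi\in\Delta^\circ$. The MM observes a continuous
process $W$ and counting processes $N^-,N^+$ without common jumps, all vanishing
at $t$. The price is $S_u=s+\mu(u-t)+\sigma W_u$ and her inventory is
$N=n+N^--N^+$. The set $\A_t$ of \emph{admissible strategies} consists of the
bounded $D^2$-valued processes $\alpha=(\delta^-,\delta^+)$ that are predictable
for the augmented filtration of $(W,N)$. Her \emph{filter} $\Pi$ is the pathwise
solution, with values in the simplex, of
\begin{equation}
\label{filter}
d\Pi_u=b(u,N_u,\Pi_u,\alpha_u)\,du
+\sum_\pm\big(\Gamma^\pm(\Pi_{u^-},\delta^\pm_u)-\Pi_{u^-}\big)\,dN^\pm_u,
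\qquad\Pi_t=\pi.
\end{equation}
We are given mutually equivalent probabilities
$\PP^\alpha=\PP^{\alpha,t,n,\pi}$, $\alpha\in\A_t$. Under $\PP^\alpha$, and in the
filtration above, $W$ is a Wiener process and $N^\pm$ has intensity
\[
\hl^\pm_u=\chi^\pm(N_{u^-})\,\hL^\pm(\Pi_{u^-},\delta^\pm_u).
\]
The terminal cash and the penalized profit and loss (P\&L) are
\[
X_T=x+\sum_\pm\int_t^T(\delta^\pm_u\pm S_u)\,dN^\pm_u,\qquad
P=X_T+S_TN_T-\ell(N_T)-\frac12\sigma^2\zeta\int_t^TN_u^2\,du,
\]
and the value function is
\[
V(t,s,x,n,\pi)=\sup_{\alpha\in\A_t}\E^\alpha[U_\gamma(P)].
\]

Let $\At_t\subseteq\A_t$ be the strategies that are predictable for the augmented
filtration of $N$ alone. By the monotone class theorem, a predictable process of
an augmented natural filtration is indistinguishable from a predictable
functional of the generating path. We thus identify $\At_t$ with the bounded
$D^2$-valued predictable processes on $\Omega_t$. This set does not depend
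on $\pi$.

\section{Filtering problem}
\label{s:filter}
\setcounter{subsection}{1}
\setcounter{assumptions}{0}
\setcounter{equation}{0}

Equation (\ref{filter}) is the normalization of a linear one. Given paths of $N$
and $\alpha$, let $M$ be the $k\times k$ matrix solution of
\begin{equation}
\label{M}
dM_u=M_{u^-}\Big(Q_u\,du+\sum_\pm\big(\Lambda^\pm(\delta^\pm_u)-\mathrm{Id}\big)
\big(dN^\pm_u-\chi^\pm(N_u)\,du\big)\Big),\qquad M_t=\mathrm{Id}.
\end{equation}
That is, $M$ follows a linear ODE between orders and is multiplied by
$\Lambda^\pm(\delta^\pm_u)$ at an order. It does not involve $\pi$, and
$|M_u|\le C^{1+K_u}$, where $C$ depends on $\alpha$ only through a bound on its
values.

\begin{lemma}[\textbf{Linear form of the filter}]
\label{l:filter}
Let $\pi\in\Delta^\circ$ and $Z=\pi M\one$. Then $\Pi=\pi M/Z$ is the unique
solution of (\ref{filter}), it stays in $\Delta^\circ$, and
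\begin{equation}
\label{Z}
Z_u=\exp\Big(\sum_\pm\int_t^u\big\{\log\hL^\pm(\Pi_{v^-},\delta^\pm_v)\,dN^\pm_v
+\big(\chi^\pm(N_v)-\hl^\pm_v\big)\,dv\big\}\Big).
\end{equation}
If $\alpha\in\At_t$, then $\E^{t,n}[Z_u]=1$.
\end{lemma}

\begin{proof}
The coefficient matrix of the ODE is bounded and has nonnegative off-diagonal
entries, and the jump matrices are diagonal and positive. So all entries of
$\pi M$ remain positive. Multiplying (\ref{M}) by $\pi$ and $\one$, and using
$Q_u\one=0$, gives
\[
dZ_u=Z_{u^-}\sum_\pm\big(\hL^\pm(\Pi_{u^-},\delta^\pm_u)-1\big)
\big(dN^\pm_u-\chi^\pm(N_u)\,du\big),
\]
which integrates to (\ref{Z}). By the quotient rule, $\pi M/Z$ has derivative $b$
between orders, and at an order it is mapped by $\Gamma^\pm$. Uniqueness holds
because $b$ is polynomial in $\pi$ with bounded coefficients along the path. The
last claim is (G) with $\xi=0$ and $\kappa^\pm=\hL^\pm$.
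\end{proof}

\section{Value function and HJB equation}

\subsection{Dimensionality reduction}

Put $r(n)=\mu n-\frac12\sigma^2(\gamma+\zeta)n^2$ and
\[
R_u=\sum_\pm\int_t^u\delta^\pm_v\,dN^\pm_v+\int_t^ur(N_v)\,dv,\qquad
G=R_T-\ell(N_T).
\]
The \emph{payoff vector} of $\alpha\in\At_t$ is the column
\begin{equation}
\label{c}
c(t,n,\alpha)=\E^{t,n}\big[U_\gamma(G)\,M_T\one\big]\in\R^k.
\end{equation}
The integrand is at most $C^{1+K_T}$ in norm. By Lemma \ref{l:walk},
$|c(t,n,\alpha)|$ is therefore bounded in terms of $n$ and a bound on $\alpha$,
uniformly in $t$.

The next result is \cite[Thm.3.1.1]{CZ}, together with the formula
(\ref{envelope}) on which the rest of the paper is based.

\begin{theorem}
\label{main1}
Under Assumptions \ref{asm}, there is a unique function
$\Theta:[0,T]\times I\times\Delta^\circ\to\R$ such that
\[
V(t,s,x,n,\pi)=U_\gamma\big(x+sn+\Theta(t,n,\pi)\big).
\]
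The function $\Psi=U_\gamma\circ\Theta$ is given by
\begin{equation}
\label{envelope}
\Psi(t,n,\pi)=\sup_{\alpha\in\At_t}\pi\,c(t,n,\alpha).
\end{equation}
Moreover, there are probabilities $\tilde\PP^\alpha\sim\PP^\alpha$,
$\alpha\in\A_t$, with the following properties.
\begin{enumerate}[(i)]
\item Under $\tilde\PP^\alpha$, $\Pi$ is the unique strong solution of
(\ref{filter}).
\item Under $\tilde\PP^\alpha$, $N^\pm$ has intensity
$e^{-\gamma\delta^\pm}\hl^\pm$.
\item $\Psi(t,n,\pi)=\sup_{\alpha\in\At_t}\tilde\E^\alpha[U_\gamma(\tilde P)]$,
where
\[
\tilde P=\int_t^T\Big\{\sum_\pm U_\gamma(\delta^\pm_u)\hl^\pm_u+r(N_u)\Big\}du
-\ell(N_T).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Define $\Psi$ by (\ref{envelope}) and let $\alpha\in\A_t$. Integration by parts
gives
\[
P=x+sn+G+L,\qquad
L=\sigma\int_t^TN_u\,dW_u+\frac12\gamma\sigma^2\int_t^TN_u^2\,du.
\]

\emph{The linear formula.} Apply (G) under $\PP^\alpha$ with
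$\xi_u=-\gamma\sigma N_{u^-}$ and
$\kappa^\pm_u=1/\hL^\pm(\Pi_{u^-},\delta^\pm_u)$. Here $\xi$ is bounded, since
$\gamma=0$ or $N^*<\infty$. By (\ref{Z}), the new probability $\QQ^\alpha$ has
density $e^{-\gamma L}/Z_T$. Under it, $B=W+\gamma\sigma\int_t^\cdot N_u\,du$ is
a Wiener process and $N^\pm$ has intensity $\chi^\pm(N_{u^-})$. By Lemma
\ref{l:walk}, $N$ has law $\QQ^{t,n}$ and is independent of $B$.

We have $\E^\alpha[U_\gamma(L)]=0$: for $\gamma>0$ because $e^{-\gamma L}$ is a
density, and for $\gamma=0$ because $\E^\alpha\int_t^TN_u^2\,du<\infty$. Since
$(B,N)$ and $(W,N)$ generate the same filtration, $\alpha=f(B,N)$ for a bounded
$D^2$-valued predictable functional $f$, and $f(w,\cdot)\in\At_t$ for each
continuous path $w$. With $\mathbb W$ the Wiener measure, (\ref{U}) and Fubini's
theorem give
\[
\E^\alpha[U_\gamma(G+L)]=\E^\alpha[e^{-\gamma L}U_\gamma(G)]
=\E^{\QQ^\alpha}[Z_TU_\gamma(G)]
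=\int\pi\,c\big(t,n,f(w,\cdot)\big)\,\mathbb W(dw).
\]
The right-hand side is at most $\Psi(t,n,\pi)$, and it equals
$\pi\,c(t,n,\alpha)$ when $\alpha\in\At_t$. Hence the supremum of the left-hand
side is $\Psi(t,n,\pi)$, whether taken over $\A_t$ or over $\At_t$.

\emph{The tilted probabilities.} Define $\tilde\PP^\alpha$ from $\PP^\alpha$ by
(G), with the same $\xi$ and $\kappa^\pm=e^{-\gamma\delta^\pm}$. Then (ii) holds,
and so does (i), because Lemma \ref{l:filter} is pathwise. The density is
$\exp(-\gamma(G+L-\tilde P))$, so
\[
\tilde\E^\alpha[U_\gamma(\tilde P)]=\E^\alpha[U_\gamma(G+L)]
\]
when $\gamma>0$. The same holds when $\gamma=0$, as $G+L-\tilde P$ is then the
terminal value of a martingale starting at zero. This proves (iii).

\emph{Finiteness.} If $N^*<\infty$, Assumptions \ref{asm} (ii) give
$\tilde P\le C$, and so $\Psi\le U_\gamma(C)$, with $C$ independent of
$t,n,\pi,\alpha$. If $N^*=\infty$, then $\gamma=0$ and
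$\int_t^TN_u\,du=n(T-t)+\int_t^T(T-u)\,dN_u$, whence
\begin{equation}
\label{neutral}
\E^\alpha[\tilde P]=\mu n(T-t)+\E^\alpha\int_t^T
\sum_\pm\big(\delta^\pm_u\mp\mu(T-u)\big)\hl^\pm_u\,du.
\end{equation}
The integrand is again bounded above uniformly in $\alpha$. In both cases
$\Theta=U_\gamma^{-1}\circ\Psi$ is real-valued, and by (\ref{U}),
\[
V=U_\gamma(x+sn)+e^{-\gamma(x+sn)}\Psi=U_\gamma(x+sn+\Theta).
\]
Finally, $\Theta$ is unique because $U_\gamma$ is injective.
\end{proof}

\begin{corollary}
\label{cor}
If $N^*=+\infty$, then $\Theta(t,n,\pi)=\mu n(T-t)+\Phi(t,\pi)$, where
$\Phi(t,\pi)=\Theta(t,0,\pi)$ is the supremum over $\At_t$ of the last term in
(\ref{neutral}).
\end{corollary}

\begin{proof}
Translating paths and strategies by $n$ carries $\QQ^{t,0}$ to $\QQ^{t,n}$,
leaves $M$ unchanged and adds $\mu n(T-t)$ to $G$. Now use (\ref{envelope}),
$\E^{t,0}[Z_T]=1$ and Theorem \ref{main1} (iii).
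\end{proof}

We turn to the HJB equation. For $\theta:[0,T]\times I\times\Delta^\circ\to\R$,
set
\begin{align*}
d^\pm_\delta\theta(t,n,\pi)
&=\theta\big(t,n\mp1,\Gamma^\pm(\pi,\delta)\big)-\theta(t,n,\pi),\\
F[\theta](t,n,\pi,a)&=r(n)+\sum_\pm\chi^\pm(n)\,\hL^\pm(\pi,a^\pm)\,
U_\gamma\big(a^\pm+d^\pm_{a^\pm}\theta(t,n,\pi)\big),\\
H[\theta](t,n,\pi,p)&=\sup_{a\in D^2}
\big\{b(t,n,\pi,a)\cdot p+F[\theta](t,n,\pi,a)\big\},
\end{align*}
where terms with $\chi^\pm(n)=0$ are omitted. The equation is
\begin{equation}
\label{HJB}
\theta_t+H[\theta](t,n,\pi,\nabla_\pi\theta)=0,\qquad\theta(T,n,\pi)=-\ell(n).
\end{equation}
The supremum splits into one for each side of the market, which is how \cite{CZ}
displays it. Since $b\one=0$, only derivatives along the simplex occur. When
$N^*=+\infty$, the substitution $\theta=\mu n(T-t)+\phi(t,\pi)$ turns
(\ref{HJB}), for every $n$, into the single equation
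\begin{equation}
\label{HJBPhi}
\phi_t+\sup_{a\in D^2}\Big\{b\cdot\nabla_\pi\phi+\sum_\pm\hL^\pm(\pi,a^\pm)
\Big(a^\pm\mp\mu(T-t)+\phi\big(t,\Gamma^\pm(\pi,a^\pm)\big)-\phi\Big)\Big\}=0,
\end{equation}
with $\phi(T,\cdot)=0$.

A continuous $\theta$ satisfying the terminal condition is a \emph{viscosity
subsolution} (resp.\ \emph{supersolution}) of (\ref{HJB}) if
\[
\varphi_t(t,\pi)+H[\theta]\big(t,n,\pi,\nabla_\pi\varphi(t,\pi)\big)\ge0
\qquad(\text{resp.}\ \le0)
\]
whenever $n\in I$, $\varphi$ is $C^1$, and $\theta(\cdot,n,\cdot)-\varphi$ has a
local maximum (resp.\ minimum) at $(t,\pi)\in[0,T)\times\Delta^\circ$. A
\emph{viscosity solution} is both. The definition for (\ref{HJBPhi}) is the
same. The next result is \cite[Thm.3.1.4]{CZ}, with Lipschitz continuity added.

\begin{theorem}
\label{main2}
Let Assumptions \ref{asm} hold, with $-\infty<\delta_*<\delta^*<+\infty$. If
$N^*<+\infty$, then $\Theta$ is the unique bounded continuous viscosity solution
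of (\ref{HJB}). If $N^*=+\infty$, then $\Phi$ is the unique bounded continuous
viscosity solution of (\ref{HJBPhi}). In both cases the solution is Lipschitz in
$(t,\pi)$.
\end{theorem}

\begin{remark}
\label{r:class}
(a) Nothing is imposed at the boundary of the simplex, and the uniqueness class
contains every function that is continuous up to that boundary. Among
\emph{all} continuous functions on the open simplex, uniqueness can fail.
(b) Viscosity solutions are sometimes defined with global extrema and with the
test function in the jump terms. This gives the same solutions. Both points are
checked in Appendix \ref{appendix}.
\end{remark}

The next two subsections prove Theorem \ref{main2}. From now on $D$ is compact,
so the $\Lambda_i^\pm$ are bounded and bounded away from zero. If $N^*=+\infty$,
we identify $\phi$ with $\mu n(T-t)+\phi$. It is then enough to consider the
initial inventory $n=0$, and we do so. \emph{In both cases, therefore, $n$ ranges
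over a finite set.}

\subsection{Dynamic programming}

The vectors $c(t,n,\alpha)$ are now bounded uniformly in $t,n,\alpha$. By
(\ref{envelope}), $\Psi$ is bounded, and it is Lipschitz in $\pi$ uniformly in
$t$. The same is true of $\Theta$, because $-C\le\Psi\le U_\gamma(C)$ and
$U_\gamma^{-1}$ is Lipschitz on this interval. Also
$\Theta(T,n,\pi)=-\ell(n)$.

\begin{proposition}[\textbf{Dynamic Programming Principle}]
\label{p:DPP}
Let $D$ be compact. For $t<u\le T$,
\begin{equation}
\label{DPP}
\sup_{\alpha\in\At_t}\E^{t,n}\Big[Z_u\,
U_\gamma\big(R_u+\Theta(u,N_u,\Pi_u)-\Theta(t,n,\pi)\big)\Big]=0.
\end{equation}
\end{proposition}

\begin{proof}
Let $\alpha\in\At_t$. Fixing the path $\omega$ of $N$ on $[t,u]$ turns $\alpha$
into a strategy $\alpha^\omega\in\At_u$. We have $G=R_u+G'$ and $Z_T=Z_uZ'_T$,
where primes refer to $\alpha^\omega$ started from $(u,N_u,\Pi_u)$. The Markov
property of the walk, (\ref{U}) and $\E^{u,N_u}[Z_T']=1$ give
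\begin{equation}
\label{split}
\pi\,c(t,n,\alpha)=\E^{t,n}\Big[Z_u\Big(U_\gamma(R_u)
+e^{-\gamma R_u}\,\Pi_u\,c(u,N_u,\alpha^\omega)\Big)\Big].
\end{equation}
Here $\Pi_u\,c(u,N_u,\alpha^\omega)\le\Psi(u,N_u,\Pi_u)$.

We can attain this bound up to any $\ve>0$ by changing $\alpha$ after time $u$
only. For each $m\in I$, list finitely many strategies whose payoff vectors are
$\ve$-dense in the bounded set $c(u,m,\At_u)\subset\R^k$. After time $u$, follow
the first strategy on the list for $m=N_u$ that maximizes
$\Pi_u\,c(u,m,\cdot)$ over that list. This is a measurable choice among countably
many strategies, so the result belongs to $\At_t$.

As $\E^{t,n}[Z_ue^{-\gamma R_u}]\le C$, taking suprema in (\ref{split}) yields
\[
U_\gamma\big(\Theta(t,n,\pi)\big)=\sup_{\alpha\in\At_t}
\E^{t,n}\big[Z_u\,U_\gamma\big(R_u+\Theta(u,N_u,\Pi_u)\big)\big].
\]
This is (\ref{DPP}), because $\E^{t,n}[Z_u]=1$ and
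$U_\gamma(y-y')=e^{\gamma y'}(U_\gamma(y)-U_\gamma(y'))$.
\end{proof}

Over a short time, (\ref{DPP}) becomes a deterministic statement. For a Borel
function $a:[t,T]\to D^2$, let $\pi^a$ be the filter in the absence of orders:
$\dot\pi^a_v=b(v,n,\pi^a_v,a_v)$ and $\pi^a_t=\pi$.

\begin{lemma}
\label{l:short}
Let $D$ be compact. Then $\Theta(\cdot,n,\cdot)$ is Lipschitz and, as
$h\downarrow0$,
\begin{equation}
\label{short}
\sup_a\Big\{\Theta(t+h,n,\pi^a_{t+h})-\Theta(t,n,\pi)
+\int_t^{t+h}F[\Theta](t,n,\pi,a_v)\,dv\Big\}=O(h^2).
\end{equation}
\end{lemma}

\begin{proof}
Take $u=t+h$ in (\ref{DPP}). By predictability, a strategy $\alpha\in\At_t$
agrees, up to and including the first order, with its value $a$ along the
constant path. Every Borel $a$ arises in this way. We split the expectation
according to the number of orders in $(t,u]$. Since $b$ is bounded and
$\hL^\pm,\Gamma^\pm$ are Lipschitz in $\pi$, the following estimates are uniform
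in $t,\pi,\alpha$.
\begin{itemize}
\item \emph{No order.} This has probability $1+O(h)$. On this event
$Z_u=1+O(h)$, $R_u=r(n)h$ and $\Pi_u=\pi^a_u=\pi+O(h)$.
\item \emph{Exactly one order, on side $\pm$ and at a time in $dv$.} This has
probability $\chi^\pm(n)(1+O(h))\,dv$. On this event $N_u=n\mp1$ and
\[
Z_u=\hL^\pm(\pi,a^\pm_v)+O(h),\quad R_u=a_v^\pm+O(h),\quad
\Pi_u=\Gamma^\pm(\pi,a_v^\pm)+O(h).
\]
\item \emph{Two or more orders.} The integrand in (\ref{DPP}) is at most
$C^{1+K_u}$ in absolute value, so this event contributes $O(h^2)$ by Lemma
\ref{l:walk}.
\end{itemize}
The last two cases together contribute $O(h)$. Since $\Theta$ is bounded and
Lipschitz in $\pi$, (\ref{DPP}) reduces to
$U_\gamma\big(\Theta(t+h,n,\pi)-\Theta(t,n,\pi)\big)=O(h)$. Hence $\Theta$ is
Lipschitz in $t$ as well.

Knowing this, we read the same list again. As $U_\gamma(y)=y+O(y^2)$, the first
case contributes $\Theta(u,n,\pi^a_u)-\Theta(t,n,\pi)+r(n)h+O(h^2)$. The second
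contributes $\int_t^u\{F[\Theta](t,n,\pi,a_v)-r(n)\}\,dv+O(h^2)$. Adding these
gives (\ref{short}).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main2}: the viscosity property}]
Let $\varphi$ be $C^1$ and $t<T$. By the uniform continuity of $b$, uniformly
in $a$,
\[
\varphi(t+h,\pi^a_{t+h})-\varphi(t,\pi)=\int_t^{t+h}\big\{\varphi_t(t,\pi)
+b(t,n,\pi,a_v)\cdot\nabla_\pi\varphi(t,\pi)\big\}\,dv+o(h).
\]
Replace the increment of $\Theta$ in (\ref{short}) by that of $\varphi$. The
integrand then depends on $v$ only through $a_v$, so the supremum becomes
\[
h\,\big\{\varphi_t(t,\pi)
+H[\Theta]\big(t,n,\pi,\nabla_\pi\varphi(t,\pi)\big)\big\}+o(h).
\]
For small $h$, this replacement can only increase the supremum if
$\Theta(\cdot,n,\cdot)-\varphi$ has a local maximum at $(t,\pi)$, and can only
decrease it at a local minimum. Dividing by $h$ and letting $h\downarrow0$ gives
both viscosity inequalities.
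\end{proof}

\subsection{Comparison and uniqueness}

We already have a Lipschitz solution, so it suffices to compare two functions of
which one is Lipschitz. To stay away from the boundary of the simplex we use the
barrier $\beta(\pi)=-\sum_i\log\pi^i\ge0$. The definitions give
$b^i\ge-C\pi^i$ and $\Gamma^\pm(\pi,\delta)^i\ge\pi^i/C$. Therefore, uniformly in
all variables,
\begin{equation}
\label{barrier}
b\cdot\nabla\beta\le C,\qquad
\beta\big(\Gamma^\pm(\pi,\delta)\big)-\beta(\pi)\le C.
\end{equation}

\begin{proposition}[\textbf{Comparison Principle}]
\label{p:comparison}
Let $D$ be compact. Let $\sub$ and $\super$ be a bounded continuous viscosity
subsolution and supersolution of (\ref{HJB}) if $N^*<+\infty$, or of
(\ref{HJBPhi}) if $N^*=+\infty$. If one of them is Lipschitz in $(t,\pi)$, then
$\sub\le\super$.
\end{proposition}

\begin{proof}
If $N^*=+\infty$, we add $\mu n(T-t)$ to both functions and take $n=0$, as agreed.
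Their difference does not depend on $n$, so a maximum at $n=0$ is a maximum over
all inventories.

Write $z=(t,\pi)$ and $\theta(n,z)$ for $\theta(t,n,\pi)$. For
$0<\ve\le\eta$, let $g(z)=\eta/t+\ve\beta(\pi)$ on $(0,T]\times\Delta^\circ$. The
sublevel sets of $g$ are compact and convex. Suppose $\sub>\super$ somewhere. By
continuity this happens at a point with $t>0$, so we can fix $\eta$ such that
\[
m_\ve=\sup(\sub-\super-2g)>0\qquad\text{for all }\ve\in(0,\eta].
\]
Fix $\ve$. For $j\ge1$, let $(n_j,z_j,z'_j)$ maximize
\[
\sub(n,z)-\super(n,z')-g(z)-g(z')-j|z-z'|^2.
\]
The maximum is at least $m_\ve$, so $z_j$ and $z_j'$ lie in a sublevel set of $g$
that does not depend on $j$. On this set $g$ is Lipschitz. Compare the maximum
with the value at $(n_j,z'_j,z'_j)$ if $\sub$ is Lipschitz, and at
$(n_j,z_j,z_j)$ if $\super$ is. Either way, $j|z_j-z_j'|^2\le C_\ve|z_j-z_j'|$.
Along a subsequence, therefore,
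\[
n_j=n,\qquad z_j,z_j'\to z=(t,\pi),\qquad 2j(z_j-z_j')\to(\tau,p)\in\R\times\R^k.
\]
The function $\sub-\super-2g$ attains $m_\ve$ at $(n,z)$, and the terminal
condition forces $t<T$.

Apply the subsolution inequality at $z_j$ and the supersolution inequality at
$z'_j$. As $D$ is compact, $H[\sub]$ and $H[\super]$ are continuous, and letting
$j\to\infty$ gives
\begin{equation}
\label{two}
\tau-\frac{\eta}{t^2}+H[\sub](t,n,\pi,p+\ve\nabla\beta)\ \ge\ 0\ \ge\
\tau+\frac{\eta}{t^2}+H[\super](t,n,\pi,p-\ve\nabla\beta).
\end{equation}
The maximality of $(n,z)$ and (\ref{barrier}) imply
$d^\pm_\delta\sub\le d^\pm_\delta\super+2C\ve$ at $(t,n,\pi)$, for all
$\delta\in D$, whenever $\chi^\pm(n)=1$. These differences are bounded, and
$U_\gamma$ is increasing and locally Lipschitz. Thus
$F[\sub]\le F[\super]+C\ve$ at $(t,n,\pi,a)$ for all $a$. Now (\ref{two}) and
(\ref{barrier}) yield
\[
\frac{2\eta}{T^2}\le\sup_{a\in D^2}
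\big\{2\ve\,b\cdot\nabla\beta+F[\sub]-F[\super]\big\}\le C\ve,
\]
with $C$ independent of $\ve$. This is false for small $\ve$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main2}: uniqueness}]
We have shown that $\Theta$ (resp.\ $\Phi$) is a bounded Lipschitz viscosity
solution. Apply Proposition \ref{p:comparison}, in both directions, to it and to
any other bounded continuous viscosity solution.
\end{proof}

\appendix
\section{Additional proofs}
\label{appendix}

Neither of the following arguments is used in the proofs above.

\begin{proof}[\textbf{Proof of Remark \ref{r:class} (a)}]
Take $k=2$, $N^*=+\infty$, $\mu=0$, $Q=0$, $D=[-1,0]$, $\Lambda_1^\pm\equiv1/2$
and $\Lambda_2^\pm\equiv1$. Then $\Phi=0$. In the variable $p=\pi^1\in(0,1)$,
equation (\ref{HJBPhi}) reads
\[
\phi_t+p(1-p)\phi_p+(2-p)\Big(\phi\Big(t,\frac p{2-p}\Big)-\phi(t,p)\Big)=0.
\]
Substituting $\phi=p\,e^tf(t,y)$ with $y=\log_2\big(e^t(1-p)/p\big)$ turns it
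into $f_t(t,y)+f(t,y+1)=0$. Let $h_0(v)=e^{-1/v}$ for $v>0$, with $h_0(0)=0$. By
repeated differentiation, and repeated integration from $0$, define smooth
functions $h_m$, $m\in\mathbb Z$, with $h_m'=h_{m+1}$ and $h_m(0)=0$. Let
$\rho\ne0$ be smooth with compact support in $(0,1)$. Then
\[
f(t,y)=\sum_{m\in\mathbb Z}\rho(y-m)\,h_m(T-t)
\]
is a nonzero smooth solution that vanishes at $t=T$. The corresponding $\phi$ is
a classical solution, and hence a continuous viscosity solution, different
from $\Phi$.
\end{proof}

\begin{proof}[\textbf{Proof of Remark \ref{r:class} (b)}]
The equivalence is well known (cf.\ Soner \cite{Son}); we treat subsolutions.
Test functions now depend on all the variables of $\theta$. At a global maximum
of $\theta-\varphi$ we have $d^\pm_\delta\theta\le d^\pm_\delta\varphi$, so our
inequality implies the one with $H[\varphi]$.

Conversely, let $\theta-\varphi$ have a local maximum, which we may take to be
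$0$, and let $\ve>0$. Choose a smooth $\psi$ with
$\theta\le\psi\le\theta+\ve$. Choose a smooth cutoff $0\le\rho\le1$ that equals
$1$ near the point and is supported where $\theta\le\varphi\le\theta+\ve$. Then
$\rho\varphi+(1-\rho)\psi$ touches $\theta$ from above globally, agrees with
$\varphi$ near the point, and is within $\ve$ of $\theta$ everywhere. Using it as
a test function and letting $\ve\downarrow0$ gives our inequality.
\end{proof}

\end{document}
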